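# Beyond the Bandwidth: Sharp Resolution for Identifying Nonlinear Field Dynamics from Wide Blend Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on a latent field is often much wider than the interactions one hopes to recover. We show that the identified causal structure can be far finer than the intervention. We study edits that blend the field toward a common null state and whose total dose varies by a factor $\theta<2$, in both the environment and the learner. Transitions are Lipschitz and the representation is bi-Lipschitz in the supremum norm.

On a $d$-dimensional cube, $d+1$ suitably placed wide Gaussian blends, fitted with uniform residual $\varepsilon$, localize the representation and its influence structure to spatial resolution $O(\varepsilon)$. The constants do not depend on the grid, and the continuum is included. Leakage beyond distance $\delta$ is at most of order $(\varepsilon/\delta)^{1-\theta/2}\log(e\delta/\varepsilon)$. Within this model class, the modulus, the threshold $\theta=2$ and the number $d+1$ are optimal.

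On a grid of spacing $\Delta$, with one learned unit per site and edge strengths bounded below, a residual of order $\Delta$ gives exact graph recovery. Additive Gaussian edits admit spurious edges at residuals exponentially small in $1/\Delta$. Under an explicit coverage condition, we also prove polynomial-sample graph recovery for learners of bounded complexity and small empirical loss.

## 1 Introduction

A world model should say which parts of a scene affect which others, and it should do so at the scale on which the interactions occur. Experiments rarely act at that scale. Consider a sheet of tissue whose activity can be suppressed by a beam of light many cells wide. Neighboring cells always receive almost the same treatment, so a model might predict each experiment accurately while mixing those cells in its latent state and inventing connections between them. How accurate must its predictions be to exclude this?

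InfluenceField, by Yang, Wang and Huang [1], makes the question concrete. It represents a scene as a continuous field and intervenes by blending that field toward a target value through a Gaussian mask. Its nonlinear identifiability theorem concerns a finite basis, zero loss and a hard intervention at every site. Its finite-loss graph guarantee is linear and relies on the conditioning of a Gaussian kernel matrix, which deteriorates exponentially under grid refinement. Nonlinear graph recovery from finite loss, finite-sample guarantees and continuous operators are left open.

That analysis views the blend as an imperfect version of an additive edit. We find that the blend's multiplicative term is exponentially more informative. The ratios of the rates at which several blends attenuate a site act as an address for it. A learned unit that responds correctly to the blends can depend only on sites whose addresses are close to its own.

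Our contributions, under the dose and Lipschitz assumptions of Section 3, are:

- **A resolution law.** A uniform residual $\varepsilon$ determines the sites, the representation and the influence structure at scale $O(\varepsilon)$, for any number of sites (Theorem 1). The learner need not know the masks or the site correspondence. Exact recovery follows on grids and, at zero residual, in the continuum.
- **Matching lower bounds.** The stability modulus is sharp, including its logarithm. So are the dose condition and the number of interventions. Additive edits require exponentially greater accuracy (Theorem 2).
- **Finite-sample recovery.** If the training distribution covers an explicit family of cropped and shaded scenes, small empirical loss on polynomially many samples gives the exact graph (Theorem 3).
- **Nonlinear edits.** For $\theta<4/3$, localization at a polynomial rate persists for a class of nonlinear, noncommuting edits that are tangent to blends (Proposition 2).

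## 2 Related Work

**Causal representation learning and identifiability.** Brehmer et al. [2] identify nonlinear latent causal models from paired single-variable interventions. Interventions on subsets generally identify only an abstraction [3]. Logarithmically many well-chosen subsets separate all variables [4], and Cao et al. [5] obtain the exact count $\lceil\log_2(K+1)\rceil$ for a paired nonlinear model with $K$ variables. Such designs need a target boundary between every two variables, and their size grows with resolution. The finite-sample results of Lee, Jin and Aragam [6] concern linear models, and that of [5] concerns an affine–probit model with quadratic mechanisms. We follow [1] in studying deterministic time-lagged graphs, so the results of [2, 5, 6] on instantaneous graphs are complementary to ours.

**Identification by equivariance.** Ahuja, Hartford and Bengio [7] show that known mechanisms identify a representation up to the maps commuting with them. They also identify finite-dimensional representations from affine mechanisms with distinct eigenvalues and varying offsets. T. Yang et al. [8] apply the commutation principle to latent space and bound the fibers of an approximately predictive encoder. We start from the same principle and determine how nonlocal an approximately commuting map can be, uniformly in dimension.

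**Rigidity and super-resolution.** Several classical ideas inform the proof. The factor two, and the product resonance at that threshold, come from normal forms for contractions [9, 10]. Kvalheim and Revzen [11] prove uniqueness theorems for exact smooth Koopman eigenfunctions in finite dimension. Our learned units are approximate Lipschitz eigenfunctions of several contractions. Moving in directions that are neutral for one contraction rate is a technique from higher-rank dynamics [12]. For linear operators, small commutators with multipliers are related to locality in [13]. Locating a source through ratios of exposures is the principle of MINFLUX microscopy [14]. Our proofs do not invoke results from these works.

## 3 Methodology

### 3.1 Field Construction

Let $\Omega$ be a measurable space of *sites*, such as a grid or $[0,1]^d$. The state space $\mathcal Z$ consists of all measurable maps from $\Omega$ to the closed unit ball of a Euclidean channel space. Its norm is $\|z\|=\sup_p|z(p)|$, and the true transition is a map $f:\mathcal Z\to\mathcal Z$.

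### 3.2 Field Intervention

Take the null state as the origin. For measurable masks $m_a:\Omega\to[0,1)$, the object-removal blend of [1] becomes
$$R_az=(1-m_a)z=e^{-\chi_a}z,\qquad a=1,\dots,n.$$
We call $\chi_a=-\log(1-m_a)$ the *dose* of edit $a$. The composite $R_0=R_1\cdots R_n$ has total dose $\chi_0=\sum_{a\ge1}\chi_a$. The *signature* of a site is its vector of dose shares,
$$x(p)=\bigl(\chi_1(p),\dots,\chi_n(p)\bigr)/\chi_0(p).$$
Distances between signatures use the maximum norm. We write $U^\delta$ for the closed $\delta$-neighborhood of $U\subseteq\mathbb R^n$.

### 3.3 Learner and Residual

The learner has its own set of *units* $\hat\Omega$, state space $\hat{\mathcal Z}$, transition $\hat f$ and blends $Q_a$, with doses $\hat\chi_a$ and signatures $\hat x$. The map $q:\mathcal Z\to\hat{\mathcal Z}$ composes the unknown observation map with the encoder. The unsquared residual at $z$ is
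$$\rho(z)=\max\Bigl\{\|q(f(z))-\hat f(q(z))\|,\ \max_{0\le a\le n}\|q(R_az)-Q_aq(z)\|\Bigr\}.$$
It is computable from observations of a state, its successor and its edits. We use three assumptions.

- **(B1)** For some $s>0$ and $1\le\theta<2$, both $\chi_0$ and $\hat\chi_0$ take values in $[s,\theta s]$.
- **(B2)** $q$ is a bijection, and $q,q^{-1},f,\hat f$ are $L$-Lipschitz, with $L\ge1$.
- **(B3)** $\rho(z)\le\varepsilon$ for all $z\in\mathcal Z$.

The uniform residual of $R_0$ is at most the sum of those of $R_1,\dots,R_n$, so (B3) calls for only $n$ physical interventions. Supervision may also be placed after one rollout step. If $\|\hat f(y)-\hat f(y')\|\ge\mu\|y-y'\|$, then factual and counterfactual errors of at most $\varepsilon'$ give edit residuals of at most $2\varepsilon'/\mu$, as in Proposition 1 of [1].

### 3.4 Directed Influence

For $U,V\subseteq\mathbb R^n$, define
$$I(U\to V)=\sup\bigl\{|f(z)(p)-f(z')(p)|:\ x(p)\in V,\ z=z'\text{ outside }x^{-1}(U)\bigr\},$$
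with $\sup\emptyset=0$. Define $\hat I$ in the same way from $\hat f$ and $\hat x$.

For finitely many sites with distinct signatures, $p\to p'$ is an edge when its *strength* $I(\{x(p)\}\to\{x(p')\})$ is positive. For $C^1$ transitions this is the Jacobian-support graph of [1]. In general, the *influence support* is the set of pairs $(u,v)$ such that $I(U\to V)>0$ for all neighborhoods $U\ni u$ and $V\ni v$.

## 4 Interventional Resolution of Field Dynamics

Unless stated otherwise, positive constants $C,c$ depend only on $n,s,\theta,L$. In particular, they do not depend on the number of sites or channels. Put
$$\alpha=1-\theta/2,\qquad \Psi(t)=t^\alpha\log(e/t),\qquad\Psi(0)=0.$$
Complete proofs are in the Technical Appendix.

**Theorem 1 (Resolution law).** *Assume (B1)–(B3), and let $\delta\in(0,1]$ satisfy $\delta\ge\varepsilon$.*

*(i) For a unit $j$, let $N_j=\{p:|x(p)-\hat x(j)|\le\delta\}$. For every field $z$,*
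$$\bigl|q(z)(j)-q(\mathbf 1_{N_j}z)(j)\bigr|\le C\,\Psi(\varepsilon/\delta).\tag{1}$$
*The same holds for $q^{-1}$, with sites and units exchanged.*

*(ii) The Hausdorff distance between $x(\Omega)$ and $\hat x(\hat\Omega)$ is at most $C\varepsilon$.*

*(iii) For all $U,V\subseteq\mathbb R^n$,*
$$\hat I(U\to V)\le L\,I(U^\delta\to V^\delta)+C\,\Psi(\varepsilon/\delta),$$
*and the same holds with $I$ and $\hat I$ exchanged.*

*Proof sketch.* Suppose a field is supported within signature distance $r$ of a unit. Combine forward and backward edits so that one side of this region is almost unchanged and the rest is attenuated. The far side then decays at least $2/\theta$ times as fast as the unit's predicted response. Since the unit is Lipschitz, it can hardly depend on the far side, which we set to zero. Cropping commutes with blending, so repeated cuts add their errors without amplifying earlier ones. These errors form a geometric series over spatial scales. $\square$

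We call the left side of (1) the *leakage* beyond $\delta$.

**Corollary 1 (Exact graph recovery from finite loss).** *Assume (B1)–(B3) with $K$ sites and $K$ units. Suppose the true signatures are at least $\Delta\in(0,1]$ apart and every edge has strength at least $\beta>0$. There is $c_\beta>0$, independent of $K$ and $\Delta$, such that the following holds whenever $\varepsilon\le c_\beta\Delta$. Matching each unit to the nearest true signature is a bijection, and thresholding the learned strengths at $\beta/(2L)$ returns exactly the true graph.*

**Corollary 2 (Continuum identifiability).** *Assume (B1)–(B3) with $\varepsilon=0$. Then the true and learned influence supports coincide. If $\Omega$ is a compact metric space and $x$ is continuous and injective, there are also a map $\tau:\hat\Omega\to\Omega$ with dense range and $L$-Lipschitz maps $\psi_j$ such that*
$$q(z)(j)=\psi_j\bigl(z(\tau(j))\bigr)\quad\text{for every continuous field }z.$$

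**Gaussian designs.** Suitably placed Gaussian masks convert signature distance into physical distance.

**Proposition 1.** *Let $\Omega\subseteq[0,1]^d$, $1<\theta<2$ and $m_a(p)=Ae^{-|p-b_a|^2/2\sigma^2}$. In each case below there are centers $b_a$ and constants $s,\lambda>0$, all independent of $\Omega$, such that $s\le\chi_0\le\theta s$ and $|x(p)-x(p')|\ge\lambda|p-p'|$.*

*(a) $A=1$ and $\sigma\ge\sigma_0(d,\theta)$. Here $n=d+1$, $s$ is independent of $\sigma$, and $\lambda=c_d/\sigma$.*

*(b) $0<A<1$ and $\sigma>0$ is arbitrary. Here $n$ depends only on $A,\sigma,d,\theta$.*

Thus three masks, each wider than an entire image, give resolution $O(\sigma\varepsilon)$ on that image. With the same masks, the residual tolerated for exact graph recovery is proportional to the grid spacing.

**Optimality.** The following examples have scalar channels and give the learner the true masks.

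**Theorem 2 (Lower bounds).**

*(i) For all $s>0$, $1\le\theta<2$ and $0<\varepsilon\le\delta\le1/4$, some finite model satisfies (B1)–(B3) with $n=2$ and $L=3$ and has leakage at least $c\,\Psi(\varepsilon/\delta)$ beyond $\delta$.*

*(ii) Take any design satisfying (B1) and distinct sites $o,p$ with $\chi_0(o)\ge\chi_0(p)$. There is a model satisfying (B2)–(B3) with $L=6$ and $\varepsilon=s|x(o)-x(p)|$ in which $f$ acts on each site separately, although changing only $y(p)$ can change $\hat f(y)(o)$ by at least $1/8$.*

*(iii) If $\theta=2$ is allowed, leakage beyond a fixed distance can be positive at zero residual.*

*(iv) Consider real fields on a grid of spacing $\Delta$ containing $k+1$ consecutive collinear sites and a further site, where $1\le k\le\sigma^2/\Delta^2$. Replace the blends by all additive edits $z\mapsto z+ve^{-|\cdot-b|^2/2\sigma^2}$ with $|v|\le1$ and $b\in\mathbb R^d$. There is a linear $q$ with $\|q\|,\|q^{-1}\|\le3/2$ and edit residuals at most $2^{-k}$, and a diagonal $f$, such that $qfq^{-1}$ has an off-diagonal entry of magnitude at least $1/(4k+4)$.*

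Part (ii) shows that the linear tolerance in Corollary 1 cannot be improved for any design. It also shows that $d+1$ continuous masks are necessary on $[0,1]^d$. With $n\le d$, the signature takes values in a simplex of dimension below $d$, so invariance of domain gives two sites with equal signatures.

In part (iv), fix $\sigma$ and refine a grid on the unit cube. Then $k$ can be of order $1/\Delta$, so a spurious edge of weight comparable to $\Delta$ survives a residual of $e^{-c/\Delta}$. With the blends of Proposition 1, a residual polynomial in $\Delta$ excludes such an edge.

**Finite samples.** We next replace (B3) by an empirical loss. A *window* is a function
$$\omega(p)=\mathbf 1\{x(p)\in B\}\,e^{-i\chi_0(p)-l\chi_a(p)}$$
that is bounded by one, where $B\subseteq[0,1]^n$ is a closed box, possibly empty, and $i,l\in\mathbb Z$. It has *order $M$* if the corners of $B$ lie in $M^{-1}\mathbb Z^n$ and $|i|,|l|\le3(1+M/s)$. There are at most $CM^{2n+2}$ windows of order $M$.

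Let there be $K$ sites with signatures at least $\Delta\in(0,1]$ apart. Draw $z,z'$ independently from a reference law on $\mathcal Z$, and let $z^p$ be $z$ with site $p$ copied from $z'$. Writing $\|\cdot\|_2$ for the root mean square of a norm, set
$$S(p\to p')=\|f(z)(p')-f(z^p)(p')\|_2.$$
Define $\hat S$ in the same way from $\hat f$ and the pair $q(z),q(z')$. For a training law $\nu$ and some $\beta\in(0,1]$, assume:

- **(F1)** Every edge has $S\ge\beta$, and $\|z(p)-z'(p)\|_2\ge\beta$ at every site.
- **(F2)** For every window $\omega$ of order $M$ and every $\xi\in\{z,f(z),z^p,f(z^p):p\in\Omega\}$, the law of $\omega\xi$ is at most $\Gamma\nu$.

Here $M=T\lceil3/\Delta\rceil$ and $T=\lceil\alpha^{-1}\log(C_0\sqrt K/\beta)\rceil$, for a large constant $C_0$. The windows describe only which source scenes occur. The learner receives no window labels and no pairs $(\xi,\omega\xi)$.

**Theorem 3 (Finite-sample graph recovery).** *Assume (F1)–(F2) and draw $z_1,\dots,z_N$ independently from $\nu$. Consider a class of learners with $K$ units that satisfy (B1)–(B2), and suppose their loss functions $\rho^2$ have a uniform $1/N$-net of size at most $e^D$. With probability at least $1-\gamma$, every learner in the class with*
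$$\frac1N\sum_{t=1}^N\rho(z_t)^2+\frac{1+D+\log(1/\gamma)}N\le\frac{c\,\Delta^2}{\Gamma}\Bigl(\frac{\beta^2}{K}\Bigr)^{2/\alpha}\tag{2}$$
*recovers the true graph, up to relabeling, by thresholding $\hat S$ at $\beta/(2L)$.*

The uniform mixture of the laws in (F2) has $\Gamma\le CKM^{2n+2}$. For this mixture and a fixed design, the sample size required by (2) is polynomial in $K$, $1/\Delta$, $1/\beta$, $D$ and $\log(1/\gamma)$.

**Nonlinear edits.** Localization does not require the edits to be linear or to commute.

**Proposition 2.** *Assume (B1)–(B2) with $\theta<4/3$. Let $\tilde R_a$ and $\tilde Q_a$, $0\le a\le n$, be self-maps of the two state spaces. Suppose that $\tilde R_0$ and $\tilde Q_0$ act sitewise, that $\tilde Q_0$ is $1$-Lipschitz, and that for some $\Lambda\ge1$ and all $k\ge0$,*
$$\|\tilde R_az-R_az\|\le\Lambda\|z\|^2,\qquad\|\tilde Q_ay-Q_ay\|\le\Lambda\|y\|^2,\qquad\|\tilde R_0^kz\|,\|\tilde Q_0^ky\|\le\Lambda e^{-sk},$$
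$$|(\tilde Q_0^ky)(j)-(\tilde Q_0^ky')(j)|\ge\Lambda^{-1}e^{-\theta sk}|y(j)-y'(j)|.$$
*If $\|q(\tilde R_az)-\tilde Q_aq(z)\|\le\varepsilon$ for all $a,z$, and $0<\sqrt\varepsilon\le\delta\le1$, then the leakage of $q$ beyond $\delta$ is at most $C_\Lambda\,\varepsilon^{(1-\theta)/2}\Psi(\sqrt\varepsilon/\delta)$.*

As $\varepsilon\to0$, this bound vanishes at resolution $\delta=\varepsilon^\kappa$ for every $0<\kappa<(4-3\theta)/(4-2\theta)$. We do not claim that this exponent is optimal.

**Scope.** These results concern the complete transition and do not identify attention weights. Bi-Lipschitz invertibility is a quantitative counterpart of the diffeomorphism assumption in [1], and training is not shown to enforce it. Theorem 3 is statistical and does not address optimization. Some coverage condition is unavoidable (Appendix E), although (F2) may not be the weakest one.

## 5 Conclusion

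For blends with a common null state and dose ratio below two, prediction accuracy controls how finely a bi-Lipschitz field representation is identified. A fixed set of wide masks gives resolution proportional to the residual, with a sharp stability modulus that does not depend on the grid. This yields nonlinear graph recovery from finite loss, identifiability in the continuum and, under coverage, recovery from finite samples. **Limitations:** states, edits and dynamics are noiseless, Lipschitz constants are measured in the supremum norm, and we report no experiments. Edits with different target values and weaker coverage conditions remain open.

# Technical Appendix

Appendix A fixes notation and Appendix B proves the localization estimate on which the upper bounds rest. Appendix C derives Theorem 1 and its corollaries. Appendices D–G prove Proposition 1, Theorem 2, Theorem 3 and Proposition 2, in that order.

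## A Notation and Formal Setup

Fix a unit $j$ and an $L$-Lipschitz vector-valued function $h$ on $\mathcal Z$. Put
$$\rho_h(z)=\max_{0\le a\le n}\bigl|h(R_az)-e^{-\hat\chi_a(j)}h(z)\bigr|.$$
For $h=q(\cdot)(j)$ we have $\rho_h\le\rho$. For a box $B$ in signature space, $\mathbf 1_B$ denotes the indicator of $x^{-1}(B)$.

Let $\xi$ be a random element of $\mathcal Z$, possibly deterministic. Let $\varepsilon_*$ bound $\|\rho_h(\omega\xi)\|_2$ for every window $\omega$ used in Appendix B.

## B Localization

**Lemma 1 (One cut).** *Let $u\in[0,1]^n$ and $0<r'\le r\le2$. Let $B$ be a closed box whose $a$-th coordinate stays within $r$ of $u_a$. Obtain $B'$ by deleting either the part where $x_a-u_a>r'$ or the part where $x_a-u_a<-r'$. If an integer $k\ge1$ satisfies $k|\hat x_a(j)-u_a|\le1+1/s$, then*
$$\|h(\mathbf 1_B\xi)-h(\mathbf 1_{B'}\xi)\|_2\le Ce^{\theta skr}\Bigl(\frac{\varepsilon_*}{r}+e^{-sk(r+r')}\Bigr).$$
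*The proof uses only windows on $B$ or $B'$ with $|l|\le k$ and $|i|\le3k$.*

*Proof.* *Step 1.* For $w=(i,l)\in\mathbb Z^2$, set
$$\omega_w=e^{-i\chi_0-l\chi_a},\qquad G(w)=e^{i\hat\chi_0(j)+l\hat\chi_a(j)},\qquad t(w)=i+lu_a.$$
By the definition of signatures,
$$-\log\omega_w=\chi_0\,\bigl(t(w)+l(x_a-u_a)\bigr).\tag{3}$$
Call $w$ *admissible* if $|l|\le k$ and $t(w)\ge|l|r$. In that case (3) gives $\omega_w\le1$ on $x^{-1}(B)$. The corresponding identity for the learner gives
$$G(w)\le e^{\theta s(t(w)+1+1/s)}\le Ce^{\theta s\,t(w)}.\tag{4}$$

*Step 2.* Let $z$ be $\mathbf 1_B\xi$ or $\mathbf 1_{B'}\xi$. For admissible $w$ we have $\omega_wz\in\mathcal Z$, so we may define $\Phi_z(w)=G(w)h(\omega_wz)$.

Suppose $w^+$ is also admissible and exceeds $w$ by one in a single coordinate. Then $\omega_{w^+}z$ is the image of $\omega_wz$ under $R_0$ or $R_a$. Hence
$$\|\Phi_z(w^+)-\Phi_z(w)\|_2\le G(w^+)\,\varepsilon_*.\tag{5}$$
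This bounds a lattice step taken in either direction. No inverse intervention is ever performed.

*Step 3.* Consider the cut $x_a-u_a>r'$. For $l=0,\dots,k$, put $i_l=\lceil|l|r-lu_a\rceil$ and $w_l=(i_l,l)$. Then $w_0=0$, $|i_l|\le3k$ and
$$|l|r\le t(w_l)<|l|r+1.$$
Consecutive values of $i_l$ differ by at most three.

Join $w_{l-1}$ to $w_l$ by raising the first coordinate to $\max(i_{l-1},i_l)$, changing the second coordinate, and lowering the first to $i_l$. This takes at most four steps. Every point visited is admissible and has $t\le|l|r+4$. By (4) and (5),
$$\|\Phi_z(w_k)-h(z)\|_2\le C\varepsilon_*\sum_{l=1}^ke^{\theta slr}\le Ce^{\theta skr}\,\frac{\varepsilon_*}{r}.\tag{6}$$

*Step 4.* On $x^{-1}(B\setminus B')$, (3) and $\chi_0\ge s$ give $\omega_{w_k}\le e^{-sk(r+r')}$. The Lipschitz bound and (4) therefore yield
$$|\Phi_{\mathbf 1_B\xi}(w_k)-\Phi_{\mathbf 1_{B'}\xi}(w_k)|\le Ce^{\theta skr}e^{-sk(r+r')}.$$
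Adding (6) for both fields proves the claim. For the opposite cut, repeat Steps 3–4 with $l=0,-1,\dots,-k$. $\square$

**Lemma 2 (All scales).** *Let $0<\delta\le1$, let $T\ge1/\alpha$ be an integer, and let $u\in[0,1]^n$ satisfy $|u-\hat x(j)|\le\delta/T$. If $B$ is the closed cube of radius $\delta$ about $u$, then*
$$\|h(\xi)-h(\mathbf 1_B\xi)\|_2\le CTe^{\theta T}\Bigl(\frac{\varepsilon_*}\delta+e^{-2T}\Bigr).\tag{7}$$
*If $M=T/\delta$ is an integer and $u\in M^{-1}\mathbb Z^n$, only windows of order $M$ are used.*

*Proof.* Let $m\ge0$ be the least integer with $2^m\delta\ge1$. Then $2^m\delta\le2$, and the cube of this radius about $u$ contains every signature.

At stage $g=m-1,\dots,0$, reduce the radius from $2^{g+1}\delta$ to $2^g\delta$ in $T$ equal decrements. Each decrement consists of $2n$ cuts, one per face. For a cut from $r$ to $r'=r-2^g\delta/T$, take
$$T_g=T+g/4,\qquad k=\lceil T_g/(sr)\rceil.$$
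Since $T_g\le2^gT$ and $r\ge2^g\delta$, we have $k\le1+T/(s\delta)$. Thus Lemma 1 applies.

We also have $T_g\le skr\le T_g+2s$ and $r+r'\ge(2-1/T)r$. Because $1/T\le\alpha$, it follows that
$$sk(r+r')\ge2T-1+(2-\alpha)g/4.$$
Using $\theta=2-2\alpha$, we find that the cut costs at most
$$Ce^{\theta T}\Bigl[\frac{\varepsilon_*}\delta\Bigl(\frac{e^{\theta/4}}2\Bigr)^{g}+e^{-2T}e^{-\alpha g/4}\Bigr].$$
Both terms are summable in $g$, since $e^{\theta/4}<e^{1/2}<2$. Each stage has $2nT$ cuts, which proves (7).

Finally, every radius is a multiple of $\delta/T=1/M$, and $k\le1+M/s$. Intersecting the boxes with $[0,1]^n$ gives the last assertion. $\square$

## C Resolution and Graph Recovery

*Proof of Theorem 1.* (i) Apply Lemma 2 with $h=q(\cdot)(j)$, $\xi=z$, $u=\hat x(j)$ and $\varepsilon_*=\varepsilon$. For $\varepsilon>0$, choose
$$T=\bigl\lceil\max\{1/\alpha,\tfrac12\log(\delta/\varepsilon)\}\bigr\rceil.$$
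Then $e^{-2T}\le\varepsilon/\delta$ and $Te^{\theta T}\le C(\delta/\varepsilon)^{\theta/2}\log(e\delta/\varepsilon)$, which gives (1). For $\varepsilon=0$, let $T\to\infty$.

By (B2), the edit and transition residuals of $q^{-1}$ are at most $L\varepsilon$. Assumption (B1) is symmetric, so the same argument applies to $q^{-1}$. Let $\eta=C\Psi(\varepsilon/\delta)$ bound both leakages.

(ii) If $N_j$ is empty, all values of $q(\cdot)(j)$ lie within $\eta$ of $q(0)(j)$. These values fill the unit ball because $q$ is onto, so $\eta\ge1$. Hence, when $\eta<1$, every unit has a site within $\delta$, and by symmetry every site has a unit within $\delta$.

There is a constant $C_1\ge1$ such that $\eta<1$ whenever $\delta\ge C_1\varepsilon$. This proves the claim if $C_1\varepsilon\le1$. Otherwise it holds because any two signatures are within distance one.

(iii) Let $y,y'$ agree outside $\hat x^{-1}(U)$, and put $z=q^{-1}(y)$ and $z'=q^{-1}(y')$. Part (i) for $q^{-1}$ gives $|z(p)-z'(p)|\le2\eta$ whenever $x(p)\notin U^\delta$.

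Let $z''$ equal $z'$ on $x^{-1}(U^\delta)$ and $z$ elsewhere. Then $\|z''-z'\|\le2\eta$. Comparing both fields with $z''$ gives
$$|f(z)(p)-f(z')(p)|\le I(U^\delta\to V^\delta)+2L\eta\qquad\text{whenever }x(p)\in V^\delta.$$
If $\hat x(j)\in V$, this holds throughout $N_j$. Part (i) for $q$ and the transition residual now give
$$|\hat f(y)(j)-\hat f(y')(j)|\le2\varepsilon+2\eta+L\bigl(I(U^\delta\to V^\delta)+2L\eta\bigr).$$
Since $\varepsilon\le\Psi(\varepsilon/\delta)$, the first inequality follows. Exchanging the two models proves the second. $\square$

*Proof of Corollary 1.* Take $\delta=\Delta/3$. Choose $c_\beta\le1/3$ so that $\eta<1$ and the additive error $\zeta$ in Theorem 1(iii) is below $\beta/(2L)$.

Each unit is within $\delta$ of exactly one site, and every site occurs in this way. There are $K$ of each, so the matching is a bijection. The $\delta$-neighborhood of a unit or site therefore contains only its partner from the other model.

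Theorem 1(iii) gives $(I-\zeta)/L\le\hat I\le LI+\zeta$ for matched pairs. Nonedges have $\hat I<\beta/(2L)$ and edges have $\hat I>\beta/(2L)$. $\square$

*Proof of Corollary 2.* Theorem 1(iii) holds with no additive error for every $\delta\in(0,1]$, so the supports agree.

Under the additional hypotheses, $x$ is a homeomorphism onto a compact set, in which $\hat x(\hat\Omega)$ is dense by Theorem 1(ii). Set $\tau=x^{-1}\circ\hat x$ and $\psi_j(v)=q(v\mathbf 1)(j)$. With $v=z(\tau(j))$, Theorem 1(i) gives
$$|q(z)(j)-\psi_j(v)|\le L\sup_{p\in N_j}|z(p)-v|.$$
For continuous $z$, the right side vanishes as $\delta\to0$. $\square$

## D Gaussian Designs

*Proof of Proposition 1.* Suppose the convex hull of the centers contains the $\varrho$-neighborhood of the cube, and all masks are below one on the cube. Put $v_a(p)=|p-b_a|^2/(2\sigma^2)$. Then
$$\frac{d\log\chi_a}{dv_a}=-\frac{m_a}{(1-m_a)\chi_a}\le-1,$$
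because $-\log(1-m)\le m/(1-m)$. If $\bar p$ is the midpoint of $p\ne p'$, we have
$$v_a(p)-v_a(p')=\langle p-p',\bar p-b_a\rangle/\sigma^2.$$

Both points $\bar p\pm\varrho(p-p')/|p-p'|$ lie in the hull. This difference is therefore at least $\varrho|p-p'|/\sigma^2$ for some index $a$, and at most $-\varrho|p-p'|/\sigma^2$ for some index $a'$. Hence $\log(x_{a'}/x_a)$ changes by at least $2\varrho|p-p'|/\sigma^2$ between the two points. If $x_{\min}>0$ is the least signature coordinate on the cube, we obtain
$$|x(p)-x(p')|\ge x_{\min}\,\varrho\,|p-p'|/\sigma^2.$$

For (a), use the vertices of a regular simplex of circumradius $\sigma$ about the origin. Its inradius is $\sigma/d$. As $\sigma\to\infty$, every dose converges uniformly on the cube to $-\log(1-e^{-1/2})$. For large $\sigma$, the dose bounds thus hold with a fixed $s$, and we may take $\varrho=\sigma/(2d)$ and $x_{\min}\ge1/(2d+2)$.

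For (b), the function $\varphi(v)=-\log(1-Ae^{-|v|^2/2\sigma^2})$ is positive, continuous and integrable. Use the points of a fine lattice in a large cube as centers. Up to the cell volume, $\chi_0(p)$ is a Riemann sum that approximates $\int\varphi$ uniformly for $p\in[0,1]^d$. Its maximum-to-minimum ratio can therefore be made smaller than $\theta$, with $\varrho=1$. $\square$

## E Lower Bounds

**Lemma 3.** *Let the channels be scalar, and let the learner have the true sites and masks. Fix a site $o$ and a $\frac12$-Lipschitz function $h:\mathcal Z\to[0,\frac12]$ that does not depend on $z(o)$. Define*
$$q_h(z)(o)=z(o)+\bigl(h(z)-|z(o)|/2\bigr)_+,$$
*leaving all other sites unchanged. Then $q_h$ is a $2$-Lipschitz bijection of $\mathcal Z$ with a $3$-Lipschitz inverse. Its edit residuals are at most $\rho_h$, computed for the unit $o$.*

*Proof.* For a fixed value of $h$, the map $v\mapsto v+(h-|v|/2)_+$ fixes $\pm1$ and has slopes in $[\frac12,\frac32]$. It is also $1$-Lipschitz in $h$. These facts give bijectivity and both Lipschitz bounds. The map is positively homogeneous in $(v,h)$, which gives the residual bound. $\square$

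*Proof of Theorem 2.* In parts (i) and (iii), both transitions are the identity.

(i) *Construction.* Let $T=\lceil2s+\frac12\log(\delta/\varepsilon)\rceil$ and $r_i=\delta(1+i/T)$ for $i=1,\dots,T$. Site $o$ has $\chi_0=\theta s$ and $x_1=\frac12$. Sites $\pm i$ have $\chi_0=s$ and $x_1=\frac12\pm r_i$.

With $\phi(v)=\min\{1,(T+1-v)_+\}$, define
$$g_{i,t}(z)=\min\bigl\{|z(i)|e^{-tr_i},\,|z(-i)|e^{tr_i}\bigr\}^\theta,\qquad H(z)=\sup_{t\in\mathbb R}\sum_{i=1}^T\phi(|t|r_i)\,g_{i,t}(z).$$
Then $g_{i,t}\le e^{-\theta|t|r_i}$, and $g_{i,t}$ has Lipschitz constant at most $\theta e^{(2-\theta)|t|r_i}=\theta e^{2\alpha|t|r_i}$.

*Lipschitz constant.* If $|t|\ge T/(4\delta)$, the numbers $|t|r_i$ are at least $\frac14$ apart. Only those below $T+1$ contribute, so their Lipschitz constants sum to at most $Ce^{2\alpha T}$. If $|t|<T/(4\delta)$, every $|t|r_i$ is at most $T/2$, and the sum is at most $\theta Te^{\alpha T}\le Ce^{2\alpha T}$. Thus $H$ is $Ce^{2\alpha T}$-Lipschitz.

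*Residual.* Direct substitution gives $H(R_0z)=e^{-\theta s}H(z)$ and
$$g_{i,t}(R_1z)=e^{-\theta s/2}g_{i,t+s}(z),\qquad g_{i,t}(R_2z)=e^{-\theta s/2}g_{i,t-s}(z).$$
The prefactors are exactly the multipliers at $o$. Shifting $t$ in the supremum gives
$$\rho_H\le\sup_{t,\pm}\sum_i\bigl|\phi(|t\pm s|r_i)-\phi(|t|r_i)\bigr|\,e^{-\theta|t|r_i}.$$
Each difference is at most $2s\delta$, and it vanishes unless $|t|r_i\ge T-s\ge T/2$. A nonzero term therefore forces $|t|\ge T/(4\delta)$, where the spacing bound applies again. Hence $\rho_H\le C\delta e^{-\theta T}$.

*Leakage.* Set $h=c_0e^{-2\alpha T}H$ for a small constant $c_0$. Since $H(0)=0$, Lemma 3 applies, with residual at most $\delta e^{-2T}\le\varepsilon$.

Let $z(o)=0$ and $z=1$ elsewhere. Then $\mathbf 1_{N_o}z=0$, and the choice $t=0$ gives $H(z)\ge T$. The leakage is $h(z)\ge c_0Te^{-2\alpha T}\ge c\,\Psi(\varepsilon/\delta)$.

(ii) Put $\kappa=\chi_0(o)/\chi_0(p)\in[1,2)$ and $h(z)=|z(p)|^\kappa/4$. The edit $R_0$ has zero residual. For $a\ge1$,
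$$|\kappa\chi_a(p)-\chi_a(o)|=\chi_0(o)\,|x_a(p)-x_a(o)|,$$
so $\rho_h\le s|x(p)-x(o)|$. Let $f$ halve site $p$ and fix all others, and put $\hat f=q_hfq_h^{-1}$. This map is $6$-Lipschitz and fixes $0$.

Take $y(p)=1$ and $y=0$ elsewhere. Its preimage under $q_h$ has $z(o)=-1/6$. After applying $f$ we have $h\le1/8$, and therefore
$$\hat f(y)(o)\le-\tfrac16+\bigl(\tfrac18-\tfrac1{12}\bigr)=-\tfrac18.$$

(iii) Take $n=2$. Give sites $\pm1$ total dose $s$ and $x_1=\frac12\pm\frac14$. Give $o$ total dose $2s$ and $x_1=\frac12$. Then $\chi_a(o)=\chi_a(1)+\chi_a(-1)$, so $h(z)=|z(1)z(-1)|/4$ has $\rho_h=0$. By Lemma 3, $q_h$ has zero residual, while its leakage beyond any $\delta<1/4$ reaches $1/4$.

(iv) Let $p_0,\dots,p_k$ be the collinear sites and $o$ the further site. Define
$$J(z)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki z(p_i),\qquad q(z)=z+\tfrac12J(z)\mathbf 1_{\{o\}}.$$
Since $\|J\|=1$ and $J$ ignores $o$, both $q$ and $q^{-1}$ have norm at most $3/2$.

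For a standard normal variable $X$, we have $e^{-t^2/2}=\mathbb E\cos(tX)$. Its $k$-th derivative is thus bounded by $\mathbb E|X|^k\le\sqrt{(2k-1)!!}\le k^{k/2}$. Every Gaussian mask $m$ of bandwidth $\sigma$ consequently satisfies
$$|J(m)|\le2^{-k}(\Delta\sqrt k/\sigma)^k\le2^{-k},$$
which bounds the edit residual.

Let $f$ fix $o$ and halve every other site. Then $(qfq^{-1}y)(o)=y(o)-J(y)/4$, and some coefficient of $J$ has magnitude at least $1/(k+1)$. $\square$

*Why coverage is needed.* Suppose $|z(p)|=1$ under $\nu$ and the numbers $1,e^{-\chi_0(p)},\dots,e^{-\chi_n(p)}$ are distinct. Take any other site $o$. For small $c_1>0$, interpolate a $\frac12$-Lipschitz function $g:[0,1]\to[0,\frac12]$ through the values $g(1)=c_1$ and $g(e^{-\chi_a(p)})=c_1e^{-\chi_a(o)}$. With $h(z)=g(|z(p)|)$ and $\hat f=q_hfq_h^{-1}$, the population loss is zero. Yet unit $o$ depends on site $p$, however far apart they are.

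## F Finite Samples

*Proof of Theorem 3.* *Step 1.* The losses lie in $[0,4]$. By the multiplicative Chernoff bound, a loss with mean $\mu$ has empirical mean below $\mu/2$ with probability at most $e^{-N\mu/32}$. A union bound over the net shows that, with probability at least $1-\gamma$, every learner satisfies
$$\mathbb E_\nu\rho^2\le\frac2N\sum_t\rho(z_t)^2+\frac{32(D+\log(1/\gamma))+3}{N}.$$

Put $\delta=1/\lceil3/\Delta\rceil$ and $\varepsilon_*^2=\Gamma\,\mathbb E_\nu\rho^2$. By (F2), $\|\rho(\omega\xi)\|_2\le\varepsilon_*$ for every window and field listed there. By the definition of $T$, condition (2) with a small enough $c$ gives $\varepsilon_*\le\delta e^{-2T}$.

*Step 2.* For each unit $j$, choose $u_j\in M^{-1}\mathbb Z^n\cap[0,1]^n$ within $1/M$ of $\hat x(j)$. The cube $B_j$ of radius $\delta$ about $u_j$ contains at most one true signature. Call that site $\tau(j)$ when it exists, and define $\psi(\xi)(j)=q(\mathbf 1_{B_j}\xi)(j)$.

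Apply Lemma 2 and sum the squared errors over the units. For large enough $C_0$,
$$\|q(\xi)-\psi(\xi)\|_2\le C\sqrt K\,Te^{-2\alpha T}\le C\sqrt K\,e^{-\alpha T}\le\eta:=\frac{\beta}{20L^2},\tag{8}$$
and also $\varepsilon_*\le\eta$.

Inequality (8) holds for each field in (F2). It also holds for the restriction of such a field to a single site. Indeed, a lattice cell of side $1/M$ isolates that site, and restricting a window to this cell gives another window of order $M$.

*Step 3.* If a site $p$ were missing from the range of $\tau$, then $\psi(z)=\psi(z^p)$. This would give
$$\beta\le\|z-z^p\|_2\le L\|q(z)-q(z^p)\|_2\le2L\eta<\beta.$$
So $\tau$ is onto. There are $K$ units, so it is defined everywhere and is bijective. We use it to identify units with sites, after which $\psi$ acts sitewise.

*Step 4.* Fix $p,p'$. Let $y=q(z)$, and let $y^p$ be $y$ with unit $p$ copied from $q(z')$. Since $\psi$ acts sitewise and $z'$ has the law of $z$, (8) gives $\|y^p-\psi(z^p)\|_2\le2\eta$. Hence $\|y^p-q(z^p)\|_2\le3\eta$.

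Put $\xi=f(z)$ and $\xi'=f(z^p)$. The transition residual and (8) yield
$$\|\hat f(y)-\psi(\xi)\|_2\le2\eta,\qquad\|\hat f(y^p)-\psi(\xi')\|_2\le(3L+2)\eta.$$
Therefore $W=\|\psi(\xi)(p')-\psi(\xi')(p')\|_2$ satisfies $|\hat S(p\to p')-W|\le7L\eta$.

*Step 5.* For a nonedge, $\xi(p')=\xi'(p')$. Thus $W=0$ and $\hat S\le7L\eta<\beta/(2L)$.

For an edge, restrict $\xi$ and $\xi'$ to site $p'$. The images of these restrictions under $\psi$ differ only at $p'$, by $W$ in root mean square. The inverse-Lipschitz bound and (8) give
$$\beta\le S(p\to p')\le L(W+2\eta).$$
Hence $\hat S\ge\beta/L-9L\eta>\beta/(2L)$. $\square$

## G Nonlinear Edits

*Proof of Proposition 2.* Constants may now depend on $\Lambda$. Put $t=\sqrt\varepsilon$, and let $k\ge0$ be the least integer with $\Lambda e^{-sk}\le t$. Because $\tilde Q_0$ is $1$-Lipschitz,
$$\|q(\tilde R_0^kz)-\tilde Q_0^kq(z)\|\le k\varepsilon\le Ct^2\log(e/t).\tag{9}$$
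Since $\tilde R_0$ fixes zero, (9) gives $\|q(0)\|\le Ct$. Thus $\|q(\xi)\|\le Ct$ whenever $\|\xi\|\le t$.

The function $h(z)=q(tz)(j)/t$ is $L$-Lipschitz. Its residual with respect to the linear blends satisfies
$$\rho_h\le(\varepsilon+L\Lambda t^2+C\Lambda t^2)/t\le Ct.$$
Applying Lemma 2 as in Theorem 1(i), we obtain
$$|q(\xi)(j)-q(\mathbf 1_{N_j}\xi)(j)|\le Ct\,\Psi(t/\delta)\qquad\text{for }\|\xi\|\le t.$$

Take $\xi=\tilde R_0^kz$. The map $\tilde R_0$ acts sitewise and fixes zero, so $\mathbf 1_{N_j}\xi=\tilde R_0^k(\mathbf 1_{N_j}z)$. By (9) and the lower bound on $\tilde Q_0^k$,
$$|q(z)(j)-q(\mathbf 1_{N_j}z)(j)|\le\Lambda e^{\theta sk}\bigl(Ct\,\Psi(t/\delta)+2k\varepsilon\bigr)\le Ct^{1-\theta}\Psi(t/\delta).$$
The last step uses $e^{sk}\le C/t$ and $t\log(e/t)\le Ct^\alpha\le C\Psi(t/\delta)$. $\square$
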